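# Prime separators of combined model-structures: a short proof

Claude

*Autonomous unpublished manuscript*

**Summary**
A theorem of Kim (2004a) identifies the prime separators of a maximal combined model structure with those of the marginal structures from which it is built. We prove it by adding one edge to the combined structure and following one path through that edge. The argument applies to every maximal structure of arbitrary graphs, and places the marginal separators between two collections which coincide when the structure is decomposable. Prime separators are defined only for decomposable graphs, and Kim asserts that a maximal structure of decomposable marginals is always decomposable. An example on six nodes refutes this assertion and shows that no definition of prime separators can extend the identity to the remaining maximal structures. The identity is proved here in every case in which it is defined.

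*Key words and phrases.* Decomposable graph, Markovian subgraph, maximal combined model structure, minimal separator, two-pair.

## 1 Introduction

Kim (2004a) studied how the graph $\mathcal G$ of a decomposable model can be sought from the graphs $\mathcal G_1,\dots,\mathcal G_m$ of some of its marginal models. Write $\chi$ for the collection of prime separators of a graph. The main result [Theorem 4.7 therein] is that
$$\bigcup_i\chi(\mathcal G_i)\subseteq\chi(\mathcal G)\qquad\text{and}\qquad\bigcup_i\chi(\mathcal G_i)=\chi(\mathcal H),$$
where $\mathcal H$ is an edge-maximal graph with the given marginals. The result also appears in Kim (2004b, 2006). Our comparison is with the proof in Kim (2004a), the only one whose text we have consulted. It rests on five preliminary results [Lemma 4.2, Theorems 4.3–4.5 and Corollary 4.6 therein], followed by a case analysis for each of the two assertions.

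One of Kim's examples shows a shorter way. Listing a graph by its cliques, take the marginals $[12][23]$ and $[24][25]$ and the maximal structure $[124][235]$. Its prime separator $\{2\}$ is the only minimal separator of nodes 1 and 5. By maximality, an edge between these nodes must destroy a separation in some marginal. Indeed it opens the path $1,5,3$ around the separator of $[12][23]$. We will see that a minimal separator bypassed in this way is always a minimal separator of the two ends of the new edge. So it can only be the separator we started from.

The idea of testing maximality by adding edges across a prime separator is Kim's, who merges whole cliques. What is new here is the use of a single edge whose ends determine the separator. Such pairs of nodes are the two-pairs of Hayward, Hoàng and Maffray (1989). They also govern forward selection of decomposable models [Giudici and Green (1999); Deshpande, Garofalakis and Jordan (2001)]. Our two lemmas are known, and we include their proofs. No result of Kim's is assumed.

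The paper has six sections. Section 2 describes prime separators in terms of paths, and Section 3 treats Markovian subgraphs. The proof is completed in Section 4. Section 5 gives examples that fix the scope of the theorem, and Section 6 discusses the meaning of maximality.

## 2 Preliminaries

Standard terms are collected in Appendix A. For a graph $\mathcal G=(V,E)$ and $A\subseteq V$, the *Markovian subgraph* $\mathcal G_A$ has node set $A$. Two of its nodes are adjacent when $\mathcal G$ has a path between them with no inner node in $A$.

A set $S$ *separates* two nodes $u,v\notin S$ if every path between them meets $S$. It is a *minimal $(u,v)$-separator* if no proper subset of it separates them. We define two collections.

- $\sigma(\mathcal G)$ consists of the sets that are minimal $(u,v)$-separators for some $u,v$.
- $\tau(\mathcal G)$ consists of the sets $S$ that separate some nodes $x,y$ which are both adjacent to every node of $S$.

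A set that separates two nodes contains all their common neighbors. So, for $S,x,y$ as in the definition of $\tau$,
$$S\text{ is the only minimal }(x,y)\text{-separator.}\tag{1}$$
In particular, $\tau(\mathcal G)\subseteq\sigma(\mathcal G)$.

We quote two textbook facts. In the proof of the main theorem they serve only to make $\chi$ defined.

**(F1)** A graph is decomposable if and only if every cycle of length at least 4 has a chord, and if and only if every set in $\sigma(\mathcal G)$ is complete [Dirac (1961); Proposition 2.5 in Lauritzen (1996)].

**(F2)** The cliques of a decomposable graph can be numbered $C_1,\dots,C_k$ so that, for each $j>1$, the set $S_j=C_j\cap(C_1\cup\dots\cup C_{j-1})$ lies in some $C_{p(j)}$ with $p(j)<j$ [Proposition 2.17 in Lauritzen (1996)].

As in Kim (2004a), the sets $S_j$ are the *prime separators* of $\mathcal G$, and $\chi(\mathcal G)=\{S_2,\dots,S_k\}$. The empty set is among them when $\mathcal G$ is disconnected. The following description is standard [see Ho and Lee (1989) and Blair and Peyton (1993)].

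**Lemma 2.1.** *If $\mathcal G$ is decomposable, then $\tau(\mathcal G)=\chi(\mathcal G)=\sigma(\mathcal G)$.*

**Proof:** Form a tree on the cliques by linking each $C_j$, $j>1$, to $C_{p(j)}$, and label this link by $S_j=C_j\cap C_{p(j)}$. A node that lies in $C_j$ and in an earlier clique lies in $C_{p(j)}$. Hence the cliques containing a given node form a subtree. For a node outside $S_j$, this subtree lies on one side of link $j$. Two adjacent nodes outside $S_j$ share a clique and so belong to the same side. Therefore $S_j$ separates any two nodes outside it that belong to opposite sides.

Taking $x\in C_j\setminus C_{p(j)}$ and $y\in C_{p(j)}\setminus C_j$ gives $S_j\in\tau(\mathcal G)$. Thus $\chi(\mathcal G)\subseteq\tau(\mathcal G)\subseteq\sigma(\mathcal G)$.

Now let $S$ be a minimal $(u,v)$-separator, and follow the tree from a clique containing $u$ to one containing $v$. Suppose that every label on the way had a node outside $S$. Then $u$, these nodes, and $v$ would form a sequence outside $S$ whose consecutive terms share a clique, and $S$ would not separate $u$ from $v$. So some label $S_j$ on the way lies in $S$. It separates $u$ from $v$, and minimality gives $S=S_j$. □

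## 3 Separators and Markovian subgraphs

In graph theory $\mathcal G_A$ is called a torso, and it is known to preserve separation [see, for example, Proposition 2.7 in the arXiv version of Marx, O'Sullivan and Razgon (2013)]. One direction is also Lemma 4.2(i) of Kim (2004a).

**Lemma 3.1.** *Let $u,v$ be distinct nodes of $A$ and let $S\subseteq A\setminus\{u,v\}$. Then $S$ is a $(u,v)$-separator in $\mathcal G_A$ if and only if it is one in $\mathcal G$. The same holds for minimal $(u,v)$-separators, so that $\sigma(\mathcal G_A)\subseteq\sigma(\mathcal G)$.*

**Proof:** A path from $u$ to $v$ in $\mathcal G$ becomes a path in $\mathcal G_A$ when its nodes outside $A$ are omitted. A path from $u$ to $v$ in $\mathcal G_A$ becomes a walk in $\mathcal G$ when suitable nodes outside $A$ are inserted. Neither operation affects whether $S$ is met. For minimality, apply this to the subsets of $S$. □

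## 4 Combined model structures

Write $\mathcal H+xy$ for the graph obtained by joining two non-adjacent nodes $x,y$ of $\mathcal H$.

**Definition 4.1** [Kim (2004a)]. *Let $\mathcal G_1,\dots,\mathcal G_m$ have node sets $V_1,\dots,V_m$. A graph $\mathcal H$ on $\bigcup_iV_i$ is a* combined model structure *(CMS) of them if $\mathcal H_{V_i}=\mathcal G_i$ for every $i$. It is a* maximal CMS *if, in addition, no graph $\mathcal H+xy$ is a CMS.*

The next theorem carries the argument. It assumes decomposability of none of the graphs.

**Theorem 4.2.** *For every maximal CMS $\mathcal H$ of $\mathcal G_1,\dots,\mathcal G_m$,*
$$\tau(\mathcal H)\subseteq\bigcup_{i=1}^m\sigma(\mathcal G_i)\subseteq\sigma(\mathcal H).\tag{2}$$

**Proof:** The second inclusion follows from Lemma 3.1. For the first, let $S\in\tau(\mathcal H)$, with $x,y$ as in (1). Adding an edge to $\mathcal H$ can only add edges to its Markovian subgraphs. By maximality, then, there are $i$ and $u,v\in V_i$ that are adjacent in $(\mathcal H+xy)_{V_i}$ but not in $\mathcal G_i$. Let $T\subseteq V_i\setminus\{u,v\}$ be a minimal $(u,v)$-separator in $\mathcal G_i$. By Lemma 3.1 it is also one in $\mathcal H$.

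In $\mathcal H+xy$ some path from $u$ to $v$ has no inner node in $V_i$. This path avoids $T$, so it uses the new edge, say in the order $u,\dots,x,y,\dots,v$. Thus $\mathcal H$ joins $u$ to $x$ and $y$ to $v$ by paths, possibly of length zero, that avoid $T$. Consequently, in $\mathcal H$, a subset of $T$ separates $x$ from $y$ exactly when it separates $u$ from $v$. So $T$ is a minimal $(x,y)$-separator, and (1) gives $S=T\in\sigma(\mathcal G_i)$. □

Theorem 4.7 of Kim (2004a) now follows.

**Theorem 4.3.** *Let $\mathcal G_1,\dots,\mathcal G_m$ be Markovian subgraphs of a decomposable graph $\mathcal G$. Then they are decomposable, and*

*(i)* $\displaystyle\bigcup_{i=1}^m\chi(\mathcal G_i)\subseteq\chi(\mathcal G)$;

*(ii)* $\displaystyle\bigcup_{i=1}^m\chi(\mathcal G_i)=\chi(\mathcal H)$ *for every maximal CMS $\mathcal H$ for which $\chi(\mathcal H)$ is defined, that is, for every decomposable one.*

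**Proof:** By Lemma 3.1, $\sigma(\mathcal G_i)\subseteq\sigma(\mathcal G)$. By (F1), the sets in $\sigma(\mathcal G_i)$ are therefore complete in $\mathcal G$, hence in $\mathcal G_i$, and $\mathcal G_i$ is decomposable. Lemma 2.1 turns this inclusion into (i) and turns (2) into (ii). □

## 5 Illustration with simple models

Kim states (ii) for any maximal CMS, having asserted in his Theorem 4.4 that a maximal CMS of decomposable graphs is decomposable. The first example shows that this assertion is false, even under the hypotheses of Theorem 4.3, and that the qualification in (ii) cannot be removed.

**Example 5.1.** Let
$$\mathcal G=[123][235][245][456],\qquad\mathcal H=[1256][24][34][35].$$
The graph $\mathcal G$ is decomposable. The graph $\mathcal H$ is not, since its cycle $2,4,3,5$ has no chord.

Table 1 shows that the two graphs have three Markovian subgraphs in common. Each is obtained by deleting the nodes outside $V_i$ and making complete the boundary of each connected component of the deleted set.

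Table 1: Markovian subgraphs shared by $\mathcal G$ and $\mathcal H$.

| $i$ | $V_i$ | Boundaries in $\mathcal G$ | Boundaries in $\mathcal H$ | $\mathcal G_i=\mathcal G_{V_i}=\mathcal H_{V_i}$ | Prime separator |
|---|---|---|---|---|---|
| 1 | 1234 | 234 | 123 | [123][234] | 23 |
| 2 | 3456 | 345 | 456 | [345][456] | 45 |
| 3 | 1245 | 125, 45 | 45, 125 | [125][245] | 25 |

Six edges are missing from $\mathcal H$. Adding 14, 45 or 46 makes nodes 1 and 4 adjacent in the Markovian subgraph on $V_1$. Adding 36, 13 or 23 makes nodes 3 and 6 adjacent in that on $V_2$. So $\mathcal H$ is a maximal CMS of $\mathcal G_1,\mathcal G_2$, and also of $\mathcal G_1,\mathcal G_2,\mathcal G_3$.

If the identity in (ii) held for $\mathcal H$, these two families would give
$$\chi(\mathcal H)=\{23,45\}\qquad\text{and}\qquad\chi(\mathcal H)=\{23,45,25\},$$
respectively. So no extension of $\chi$ to non-decomposable graphs makes the identity true for all maximal CMSs. The two collections are in fact $\tau(\mathcal H)$ and $\sigma(\mathcal H)$, so each bound in (2) is attained. □

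The second example concerns equation (6) of Kim (2004a), which equates $\chi(\mathcal G)$ with the collection of all intersections of two distinct cliques. The cliques must be neighbors in the tree, in keeping with the text around that equation and with Kim (2006).

**Example 5.2.** The decomposable graph $[123][134][145]$ is a CMS of $[123][134]$ and $[134][145]$. It is maximal, because adding 24 or 25 changes the first marginal and adding 35 changes the second. Its two end cliques meet in $\{1\}$, which is not an intersection of cliques in either marginal. So (ii) fails if all intersections are counted. □

Part (i) does survive that reading. By the subtree property in the proof of Lemma 2.1, the intersection of two cliques equals that of the first and last labels on the tree path between them. Conversely, any two links, equal or not, are the first and last links of a path. The intersections of distinct cliques are therefore the sets $S\cap S'$ with $S,S'\in\chi$, and (i) carries over to them.

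## 6 Further discussion and conclusion

In view of Example 5.1, one might prefer to require maximality only among decomposable CMSs. This leads to exactly the graphs covered by Theorem 4.3(ii), as the following supplement shows.

**Theorem 6.1.** *If a decomposable CMS $\mathcal H$ is not a maximal CMS, then some $\mathcal H+xy$ is a decomposable CMS.*

**Proof:** See Appendix B.

In particular, suppose that the sets $V_i$ cover the nodes of $\mathcal G$. Starting from $\mathcal G$ and adding edges one at a time, we reach a decomposable maximal CMS that contains all the edges of $\mathcal G$. By Theorem 4.3, its prime separators are those of the marginals. So the structure that Kim's method of model combination looks for always exists, although other maximal CMSs may fail to be decomposable.

The two hypotheses of the identity play separate parts in the proof. Maximality gives the bounds in (2), and decomposability makes them equal.

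## Appendix A: Graphical terminology

Graphs are finite, simple and undirected. A *walk* is a sequence of nodes in which consecutive nodes are adjacent, and a *path* is a walk without repeated nodes. Every walk contains a path with the same ends. The *inner* nodes of a path are those other than its ends. A *chord* of a cycle is an edge between two of its nodes that are not consecutive on it.

A set is *complete* if its nodes are pairwise adjacent, and a *clique* is a maximal complete set. The *boundary* of a set consists of the nodes outside it that have a neighbor in it.

A graph is *decomposable* if it is complete, or if its nodes can be partitioned into sets $A,B,C$ such that $A$ and $B$ are non-empty, no edge joins $A$ to $B$, $C$ is complete, and the subgraphs induced on $A\cup C$ and $B\cup C$ are decomposable. We allow $C$ to be empty, so that connectedness is not required.

## Appendix B: Proof of Theorem 6.1

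Let $\mathcal H+ab$ be a CMS, and let $S$ be a minimal $(a,b)$-separator in $\mathcal H$. As in the proof of Lemma 2.1, follow the tree from a clique containing $a$ towards one containing $b$. Stop just before the first link whose label lies in $S$, and hence equals $S$. Choose a node $x\notin S$ in the clique reached. Then $x$ is adjacent to every node of $S$. Since each earlier label has a node outside $S$, a path avoiding $S$ joins $a$ to $x$. Obtain $y$ from $b$ in the same way. Then $S$ separates $x$ from $y$, and (1) holds.

The graph $\mathcal H+xy$ is decomposable by (F1). Indeed, a cycle of length at least 4 that does not use the new edge has a chord in $\mathcal H$. One that uses it passes through a node of $S$, and the edge from that node to $x$ or to $y$ is a chord. This step is one direction of Theorem 2.2 of Deshpande, Garofalakis and Jordan (2001).

Suppose that $\mathcal H+xy$ is not a CMS. The proof of Theorem 4.2 used maximality only through this fact. It therefore yields $i$ and $u,v\in V_i$ such that $S\subseteq V_i$ separates $u$ from $v$ in $\mathcal G_i$, while paths of $\mathcal H$ avoiding $S$ join $u$ to $x$ and $y$ to $v$. Then
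$$u,\dots,x,\dots,a,b,\dots,y,\dots,v$$
is a walk in $\mathcal H+ab$ that avoids $S$. This contradicts Lemma 3.1, because $(\mathcal H+ab)_{V_i}=\mathcal G_i$. □
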